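# Adaptive MPC under a Slowly Drifting Offset: The Robust Threshold and the Optimal Risk Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which constraints adaptation can enforce in the limit of slow drift. The plant is a known stabilizable linear system with measured state. It is driven by i.i.d. noise with a log-concave density of bounded support, and by an unknown bounded additive offset that moves at rate at most $\nu$. The constraints are convex, include a hard bound on states and inputs, and apply after a start-up period. For robust constraints, the tightest level that any controller can hold is within $O(\sqrt\nu)$ of the value of a game with a constant offset. For a chance constraint imposed together with strictly feasible hard constraints, the least violation probability over all controllers is $\exp(-(\Gamma+o(1))/\nu)$, at all but countably many constraint levels. We give a variational formula for $\Gamma$ and receding horizon controllers that approach it. For coordinatewise offsets, box uncertainty sets and uniform noise, every finite value of $\Gamma$ obeys a bound independent of the plant and the constraints. For such boxes with commensurable noise and rate bounds, we also solve the robust problem exactly at fixed $\nu$.

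## 1 Introduction

Model Predictive Control (MPC) enforces constraints on an uncertain system by planning against a set of models. Adaptive MPC shrinks that set as data arrive. If the unknown parameter drifts, old data lose their value and some uncertainty persists. This paper asks which constraints can then be met, and with what probability.

For robust constraints, set membership designs [2]–[4] are recursively feasible provided that their first optimization problem is feasible for the prior set. Recent variants dispense with a common feedback gain [5] or use data-driven descriptions of a time varying plant [6]. These results give sufficient conditions. An exact condition can be written by dynamic programming over sets of consistent parameters [7], [8]. That recursion runs over an infinite family of sets and does not show how the answer depends on the drift rate.

For probabilistic constraints, the closest work is that of Bujarbaruah, Zhang, Tanaskovic and Borrelli [1], whose model we use. They split the disturbance into bounded noise and a rate-bounded offset, and give recursively feasible robust and stochastic controllers. Their terminal sets must be invariant for every offset in the prior set. The method therefore applies where a safe non-adaptive controller already exists, and leaves open the cases in which adaptation is needed for feasibility. Statistical analyses of set membership and of safe learning [9]–[11] bound estimation error or regret. Exact large deviation risks are known for nonparametric estimation [12], [13] and for static data-driven decisions [14]. We know of no such result for constrained feedback control under drift.

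Our lower bounds hold for all causal controllers, including nonlinear and randomized ones. We assume known system matrices, bounded log-concave noise and convex constraints imposed after a start-up period. The contributions are as follows.

- **Robust constraints.** Up to $O(\sqrt\nu)$, a constraint level can be held under drift exactly when it can be held against a constant offset that one measurement leaves undetermined (Theorem 1). No controller has to be safe for the whole prior set.
- **Chance constraints.** With strictly feasible hard constraints, the least risk is $\exp(-(\Gamma+o(1))/\nu)$ outside a countable set of levels (Theorem 2). The exponent separates control from inference. The constant offset game decides which sets of offsets cannot be handled, and $\Gamma$ is the least statistical cost of confusing such a set. For uniform noise and a loose hard constraint, the exponent can be approached without knowing $\nu$ (Corollary 1).
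- **Box uncertainty.** For coordinatewise offsets with commensurable bounds, a recursion on finitely many convex sets gives the maximal robustly feasible set (Theorem 3). For uniform noise on a box, the cost of confusion has a closed form, and finite exponents obey a plant-independent bound (Theorem 4).

The proofs use several earlier ideas. Likelihood-based decision rules with optimal exponents appear in [12]–[14]. The multivariate Chernoff divergence, and the tilting proof of its sharpness, are in [15]. Averaging staggered finite horizon plans comes from online optimization [16], and rounding with a common threshold from combinatorial optimization [17].

Section 2 states the problem and Section 3 develops the estimator. Sections 4 and 5 give the robust and stochastic controllers. Section 6 contains the main theorems, and Section 7 solves an example.

## 2 Problem Formulation

Consider
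$$x_{t+1}=Ax_t+Bu_t+E\theta_t+w_t, \tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, offset $\theta_t\in\mathbb R^p$ and given $x_0$. The matrices are known. At time $t+1$ the controller observes
$$y_t:=x_{t+1}-Ax_t-Bu_t=E\theta_t+w_t .$$
A *controller* chooses $u_t$ as a Borel function of $y_0,\dots,y_{t-1}$ and an independent random seed.

**Assumption 1.** The $w_t$ are i.i.d. with a known log-concave density $f$. Its support $\mathbb W$ is compact and has $0$ in its interior.

Uniform and truncated Gaussian laws on convex bodies are examples. We set $f=0$ on $\partial\mathbb W$. Then $f$ is bounded and lower semicontinuous, and it is positive and continuous on $\operatorname{int}\mathbb W$.

**Assumption 2.** The offset is an unknown deterministic sequence with $\theta_t\in\Omega$ and $\theta_{t+1}-\theta_t\in\nu\mathcal P$. The sets $\Omega$ and $\mathcal P$ are compact and convex, with $0$ in their interiors. Such sequences are called *admissible*.

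### 2.1 Constraints

For a level $r\in\mathbb R$ we impose
$$h(x_t,u_t)\le r\quad\text{almost surely}, \tag{H}$$
$$\mathbb P\big(g(x_t,u_t)>r\big)\le\alpha . \tag{C}$$

**Assumption 3.** The functions $g$ and $h$ are convex and Lipschitz, and $h$ has bounded sublevel sets. There is a gain $K$ such that $A+BK$ is Schur.

Maxima of affine functions and $r=0$ give the polytopic constraints of [1]. In the stochastic case, $h$ contains the input bounds and a sure bound on the state, which may be very large. Constraint (C) is a joint chance constraint.

### 2.2 Infinite Horizon Feasibility Problems

A controller *meets* a constraint if, for some deterministic $t_0$, the constraint holds at all $t\ge t_0$ for all admissible sequences. Remark 1 treats hard constraints from time zero. We study three quantities.

- $r^\star(\nu)$ is the infimum of the levels at which some controller meets (H).
- $\alpha^\star(\nu,r)$ is the infimum of the $\alpha$ for which some controller meets (H) and (C).
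- $T^\star(\nu,r)$ is the best worst-case mean time to violation. Precisely, it is the supremum of $\inf_{(\theta_t)}\mathbb E\tau$ over controllers and times $t_0$ from which (H) holds, where $\tau=\inf\{k\ge1: g(x_{t_0+k-1},u_{t_0+k-1})>r\}$.

If (H) cannot be met, put $\alpha^\star=T^\star=1$.

Throughout, $\mathbb B$ is the closed Euclidean unit ball. Constants $C$ depend only on the problem data and an upper bound on the level. They do not depend on $\nu$ or on tuning parameters.

## 3 Uncertainty Adaptation

Shrinking the data slightly will absorb both drift and discretization errors. Fix $\kappa>0$ with $\kappa\mathbb B\subset\operatorname{int}\mathbb W$.

**Proposition 1.** Let $c\in[1/2,1)$, $w\in\mathbb W$ and $|z|\le\kappa(1-c)$. Then $cw+z$ lies in the compact set $\mathbb W_c:=c\mathbb W+(1-c)\kappa\mathbb B\subset\operatorname{int}\mathbb W$, and
$$f(w)\le e^{C(1-c)}f(cw+z).$$

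*Proof.* See Appendix.

### 3.1 Ranking the Feasible Parameters

Fix $C_0$ with $\kappa C_0\ge\|E\|(2+\max_{z\in\mathcal P}|z|)$ and $C_0^{-1}\mathbb B\subset\Omega$. For a mesh $0<\eta\le1/(2C_0)$, set $c=1-C_0\eta$. Let $\mathcal G\subset\Omega$ be a finite $\eta$-net of $\Omega$, and let $q(\theta)$ be a point of $\mathcal G$ nearest to $c\theta$.

We call $\gamma_s^\circ:=q(\theta_{s-1})$ the *true grid point* at time $s$. If a horizon $N$ satisfies $\nu N\le\eta$, Proposition 1 gives
$$cy_k-E\gamma_s^\circ=cw_k+E(c\theta_k-\gamma^\circ_s)\in\mathbb W,\qquad s-1\le k\le s+N-1. \tag{2}$$
Over one horizon, the scaled data are thus consistent with a constant offset.

For $L\ge1$, let $M=\lceil L/\nu\rceil+1$. At time $s\ge M$, give each $\gamma\in\mathcal G$ the score
$$\mathcal L_s(\gamma)=\sup\Big\{\prod_{j=1}^Mf(y_{s-j}-E\vartheta_j):\ \vartheta_j\in\Omega,\ \vartheta_j-\vartheta_{j+1}\in\nu\mathcal P,\ q(\vartheta_1)=\gamma\Big\}, \tag{3}$$
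where $\sup\emptyset=0$. The score is lower semicontinuous in the data, hence Borel. Define
$$\Lambda_s=\{\gamma:\mathcal L_s(\gamma)>0\},\qquad \Theta_s(\gamma)=\{\gamma'\in\Lambda_s:\mathcal L_s(\gamma')\ge\mathcal L_s(\gamma)\}. \tag{4}$$
The set $\Lambda_s$ is a discretized feasible parameter set, and it contains $\gamma_s^\circ$ almost surely. The score ranks its elements by likelihood. For uniform noise all positive scores coincide, so (3) reduces to set membership estimation.

### 3.2 The Cost of Confusion

A *pair* $(\Theta,\Lambda)$ consists of finite sets $\Theta\subseteq\Lambda\subset\Omega$ with $\Lambda\ne\emptyset$. We think of $\Lambda$ as the possible offsets and of $\Theta$ as the likely ones. Call $\Lambda$ *ambiguous* if
$$\bigcap_{\theta\in\Lambda}(E\theta+\mathbb W)\neq\emptyset,$$
that is, if one measurement can be consistent with all its elements.

Let $\Theta\ne\emptyset$. For a probability vector $\lambda$ on $\Theta$ and $\phi=(\phi^\theta)_{\theta\in\Lambda}\in\Omega^\Lambda$, put
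$$J_\lambda(\phi)=-\log\int_{\bigcap_{\theta\in\Lambda}(E\phi^\theta+\mathbb W)}\ \prod_{\theta\in\Theta}f(y-E\phi^\theta)^{\lambda_\theta}\,dy .$$

**Definition 1 (Cost of confusion).** A *history* of $\Lambda$ is a Lipschitz map $\phi:[0,\infty)\to\Omega^\Lambda$ such that $\phi^\theta(0)=\theta$, $-\dot\phi^\theta\in\mathcal P$ almost everywhere, and $\phi(\sigma)=0$ for all large $\sigma$. The cost of confusion is
$$I(\Theta,\Lambda)=\inf_{\text{histories }\phi}\ \sup_\lambda\int_0^\infty J_\lambda(\phi(\sigma))\,d\sigma . \tag{5}$$

Here $\sigma$ runs backward in time, in units of $1/\nu$ steps. A history describes how offsets that once agreed drifted apart.

**Proposition 2.**

(a) $J_\lambda$ is convex and nonnegative, and $J_\lambda(0)=0$. In particular $J_\lambda(a\phi)\le J_\lambda(\phi)$ for $a\in[0,1]$.

(b) If $\Lambda$ is ambiguous and $c\in[1/2,1)$, then $I(c\Lambda,c\Lambda)<\infty$.

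(c) For each $d>0$, $I$ is bounded away from zero on pairs with $\operatorname{diam}(E\Lambda)\ge d$.

*Proof.* See Appendix.

## 4 Adaptive Robust MPC

### 4.1 The Constant Offset Problem

For $S\subset\Omega$, let $Y_N(S)=\bigcup_{\theta\in S}(E\theta+\mathbb W)^N$. These are the data sequences that a constant offset in $S$ can produce.

A *plan* of horizon $N\geq 1$ consists of a freely chosen state $\xi_0$ and maps $v_k(y_0,\dots,y_{k-1})$ for $0\le k\le N$. It generates the states $\xi_{k+1}=A\xi_k+Bv_k+y_k$. The plan *wins for $(\Theta,\Lambda)$ at level $r$* if, for $0\le k\le N$,
$$h(\xi_k,v_k)\le r\ \text{ on }Y_N(\Lambda),\qquad g(\xi_k,v_k)\le r\ \text{ on }Y_N(\Theta). \tag{6}$$
Let $\rho_N(\Theta,\Lambda)$ be the infimum of the levels at which some plan wins, and let $\rho=\sup_N\rho_N$. These values are nondecreasing in both sets. The plan $\xi_0=0$, $v_k=K\xi_k$ bounds them uniformly.

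The game involves neither probability nor drift, and it is solved by a set recursion. For nonempty $S\subseteq\Lambda$, put $S_y=\{\theta\in S:y-E\theta\in\mathbb W\}$ and $X_{-1}(S)=\mathbb R^n$. Let $X_k(S)$ be the set of $\xi$ for which some $v$ satisfies
$$h(\xi,v)\le r,\qquad g(\xi,v)\le r\ \text{ if }S\cap\Theta\ne\emptyset,\qquad A\xi+Bv+y\in X_{k-1}(S_y)\ \text{ whenever }S_y\neq\emptyset. \tag{7}$$

**Proposition 3.**

(a) $\rho_N(\Theta,\Lambda)\le r$ if and only if $X_N(\Lambda)\ne\emptyset$. In that case a Borel plan wins at level $r$.

(b) Let $(\Theta',\Lambda')$ be a second pair and $c\in[1/2,1)$. Suppose that each $\theta\in\Lambda$ has a $\theta'\in\Lambda'$ with $|E(c\theta-\theta')|\le\kappa(1-c)$, and that $\theta'\in\Theta'$ when $\theta\in\Theta$. Then $\rho(\Theta,\Lambda)\le\rho(\Theta',\Lambda')+C(1-c)$.

*Proof.* See Appendix.

The game defines three thresholds:
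$$r_H=\sup_{\Lambda\text{ ambiguous}}\rho(\emptyset,\Lambda),\qquad r_K=\sup_{\theta\in\Omega}\rho(\{\theta\},\{\theta\}),\qquad r_S=\sup_{\Lambda\text{ ambiguous}}\rho(\Lambda,\Lambda). \tag{8}$$
The first concerns the hard constraint alone. The second concerns both constraints with a known offset. The third concerns sure satisfaction of both with an unknown offset. Clearly $r_S\ge\max(r_H,r_K)$.

### 4.2 Control Policy

At each time $s\ge s_0$ we start a new plan and feed it the scaled data $cy_s,cy_{s+1},\dots$. Write $(\xi_{t|s},v_{t|s})$ for its state and input at time $t\in[s,s+N]$. The plant tracks the average of the last $N$ plans:
$$(\hat x_t,\hat u_t)=\frac1{cN}\sum_{s=t-N+1}^{t}(\xi_{t|s},v_{t|s}),\qquad u_t=\hat u_t+K(x_t-\hat x_t). \tag{9}$$
Until $N$ plans are available, we use $u_t=Kx_t$. The plans need no terminal set and need not be compatible with each other.

**Proposition 4.** Suppose that every plan keeps $h\le r'$ throughout its horizon. Then, after a deterministic time,
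$$h(x_t,u_t)\le r'+C(N^{-1}+1-c),$$
$$g(x_t,u_t)\le\max_{t-N<s\le t}g(\xi_{t|s},v_{t|s})+C(N^{-1}+1-c).$$

*Proof.* See Appendix.

**Algorithm 1 (Adaptive Robust MPC).** Set $\eta=\sqrt\nu$ and $N=\lfloor\nu^{-1/2}\rfloor$. At each time $s\ge1$:

1. Form the ambiguous set $\Lambda=\{\gamma\in\mathcal G:cy_{s-1}-E\gamma\in\mathbb W\}$.
2. Start a plan that wins for $(\emptyset,\Lambda)$ at level $r_H$.
3. Apply (9).

## 5 Adaptive Stochastic MPC

The stochastic controller enforces the hard constraint for every feasible offset. It enforces the chance constraint for as many of the most likely offsets as it can.

**Algorithm 2 (Adaptive Stochastic MPC).** Fix $r'\ge r_H$, $L\ge1$, $\eta$ and $N$ with $\nu N\le\eta$. At each time $s\ge M$:

1. Compute the scores (3) and the sets (4).
2. Among the nested sets $\emptyset$ and $\Theta_s(\gamma)$, $\gamma\in\Lambda_s$, let $\Theta_s$ be the largest with $\rho_N(\Theta_s,\Lambda_s)\le r'$.
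3. Start a plan that wins for $(\Theta_s,\Lambda_s)$ at level $r'$.
4. Apply (9).

Proposition 1 gives $cy_{s-1}\in E\gamma+\mathbb W$ for every $\gamma\in\Lambda_s$. Hence $\Lambda_s$ is ambiguous, and Step 2 is feasible with $\Theta_s=\emptyset$ at worst. On the null event $\Lambda_s=\emptyset$, any plan may be used.

**Definition 2 (Risk exponent).** With $\inf\emptyset=\infty$, set
$$\Gamma(r)=\inf\big\{I(\Theta,\Lambda):\ \Theta\neq\emptyset,\ \rho(\Theta,\Lambda)>r\big\}. \tag{10}$$

This function is nondecreasing. We write $\Gamma(r-)$ for its left limit.

**Proposition 5.** There is a constant $C_{\eta,L}$, independent of $\nu\le1$, such that for all admissible sequences and all $s\ge M$,
$$\mathbb P\Big(\rho\big(\Theta_s(\gamma_s^\circ),\Lambda_s\big)>r'\Big)\le C_{\eta,L}\exp\Big(-\frac1\nu\Big[\frac{\Gamma(r')}{1+C/L}-C\eta L\Big]\Big). \tag{11}$$

*Proof.* See Appendix.

## 6 Feasibility and Risk Guarantees

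Assumptions 1–3 hold throughout this section. The following converse applies to every controller.

**Proposition 6.** Let $\rho(\Theta,\Lambda)>r$.

(a) If $\Theta=\emptyset$ and $I(\Lambda,\Lambda)<\infty$, then (H) cannot be met for any $\nu>0$.

(b) If $\Theta\ne\emptyset$ and $I(\Theta,\Lambda)<I_0<\infty$, then $\alpha^\star(\nu,r)\ge e^{-I_0/\nu}$ and $T^\star(\nu,r)\le e^{I_0/\nu}$ for all small $\nu$.

(c) If $\Theta=\Lambda$ is a singleton, then $\inf_{\nu>0}\alpha^\star(\nu,r)>0$.

*Proof.* See Appendix.

### 6.1 Robust Constraints

**Theorem 1.** For all sufficiently small $\nu>0$,
$$r_H\le r^\star(\nu)\le r_H+C\sqrt\nu .$$

*Proof.* By (2), the set $\Lambda$ in Algorithm 1 contains $\gamma_s^\circ$, and the data fed to the plan lie in $Y_N(\Lambda)$. Every plan therefore keeps $h\le r_H$. Proposition 4 gives the upper bound.

Let $r<r_H$, and choose an ambiguous $\Lambda$ with $\rho(\emptyset,\Lambda)>r$. For $c$ close to one, Proposition 3(b) gives $\rho(\emptyset,c\Lambda)>r$. Proposition 2(b) gives $I(c\Lambda,c\Lambda)<\infty$. By Proposition 6(a), level $r$ cannot be held. ∎

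### 6.2 Chance Constraints

**Theorem 2.** Let $r>r_H$. Then
$$\Gamma(r-)\le\liminf_{\nu\to0}\nu\log\frac1{\alpha^\star(\nu,r)}\le\limsup_{\nu\to0}\nu\log\frac1{\alpha^\star(\nu,r)}\le\Gamma(r), \tag{12}$$
and the same bounds hold for $\nu\log T^\star(\nu,r)$. In particular, both quantities converge to $\Gamma(r)$ for all but countably many $r>r_H$. Moreover:

(i) If $r<r_K$, then $\alpha^\star(\nu,r)$ is bounded away from zero.

(ii) If $r_K<r<r_S$, then $0<\Gamma(r-)\le\Gamma(r)<\infty$.

(iii) If $r>r_S$, then $\alpha^\star(\nu,r)=0$ for all small $\nu$.

*Proof.* Fix $r'\in(r_H,r)$ and $L\ge1$. Choose $\eta$ and $N$ so that the error term in Proposition 4 is at most $r-r'$. Run Algorithm 2 with $\nu\le\eta/N$.

Almost surely $\gamma_s^\circ\in\Lambda_s$ for every $s$. By (2), all plans keep $h\le r'$, so (H) is met. Outside the event in (11) we also have $\gamma_s^\circ\in\Theta_s(\gamma_s^\circ)\subseteq\Theta_s$, and the plan started at $s$ keeps $g\le r'$. Hence (C) is met with $\alpha$ equal to $N$ times the right side of (11). It follows that
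$$\liminf_{\nu\to0}\nu\log(1/\alpha^\star)\ge\frac{\Gamma(r')}{1+C/L}-C\eta L .$$
Let $\eta\to0$, then $L\to\infty$, then $r'\uparrow r$. This proves the first inequality in (12). The same controller has $\mathbb P(\tau\le k)\le k\alpha$, so $\mathbb E\tau\ge1/(2\alpha)$. This gives the corresponding bound for $T^\star$.

Proposition 6(b), applied to the pairs in (10), gives the last inequality for both quantities. A monotone function has at most countably many jumps, which proves the convergence claim.

Statement (i) is Proposition 6(c). Statement (iii) is Theorem 1 for the hard constraint function $\max(g,h)$, whose threshold is $r_S$.

For (ii), take $r'\in(r_K,r)$, and take $c\in[1/2,1)$ with $C(1-c)<r'-r_K$. Suppose that $\operatorname{diam}(E\Lambda)\le\kappa(1-c)$. Applying Proposition 3(b) with $\Theta'=\Lambda'=\{c\theta\}$ for one $\theta\in\Lambda$ gives $\rho(\Theta,\Lambda)<r'$. Every pair in the definition of $\Gamma(r')$ thus has larger diameter, and Proposition 2(c) gives $\Gamma(r')>0$.

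Since $r<r_S$, some ambiguous $\Lambda$ has $\rho(\Lambda,\Lambda)>r$. For $c$ close to one, Propositions 3(b) and 2(b) give $\rho(c\Lambda,c\Lambda)>r$ and $I(c\Lambda,c\Lambda)<\infty$. Hence $\Gamma(r)<\infty$. ∎

In regime (ii), at a continuity point of $\Gamma$, the largest drift rate compatible with risk $\alpha$ is therefore
$$\nu_{\max}(\alpha)\sim\frac{\Gamma(r)}{\log(1/\alpha)}\qquad(\alpha\to0).$$

**Remark 1 (Start-up).** Suppose that for some $r_0<r$ and every $N$, a Borel plan with $\xi_0=x_0$ keeps $h\le r_0$ on $Y_N(\Omega)$. Use this plan for all $s<s_0$, starting the copies with $s\le0$ at time zero, and take $r'\ge r_0$. Then $|x_0-\hat x_0|\le C(1-c)$, and the proof of Proposition 4 applies from $t=0$. Under this condition, (12) remains valid when (H) is required at all $t\ge0$.

For uniform noise and a loose hard constraint, the controller does not need the rate bound.

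**Corollary 1.** Let $f$ be uniform and let $\{g\le r\}$ be bounded. Let $h(x,u)=|(x,u)|-R$ with $R$ sufficiently large. For each $\Gamma'<\Gamma(r-)$, one controller, independent of $\nu$, meets (H) and (C) with $\alpha=e^{-\Gamma'/\nu}$ for all small $\nu$. The start-up time may depend on $\nu$.

*Proof.* Fix $r'\in(r-1,r)$. For $\gamma\in\mathcal G$, let $\nu_s(\gamma)$ be the infimum of the rates at which some admissible sequence $\vartheta$ satisfies $q(\vartheta_{s-1})=\gamma$ and $y_k-E\vartheta_k\in\operatorname{int}\mathbb W$ for all $k<s$.

At time $s$, choose the largest nonempty sublevel set $S$ of $\nu_s$ with $\rho_N(S,S)\le r'$, and start a winning plan for $(S,S)$. If the scaled data refute all of $S$, continue that plan with $v=K\xi$. If no such $S$ exists, use $v=K\xi$ from $\xi=0$. All plans stay in a ball independent of $N$ and $R$. For large $R$ they therefore keep $h\le r'$.

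Let the true rate be $\nu$, let $\varepsilon>0$, and form $\Lambda_s$ with rate $(1+\varepsilon)\nu$. Almost surely $\nu_s(\gamma_s^\circ)\le\nu$, so $\{\gamma:\nu_s(\gamma)\le\nu_s(\gamma^\circ_s)\}\subseteq\Lambda_s$. Hence $\gamma_s^\circ\in S$ unless $\rho(\Lambda_s,\Lambda_s)>r'$. For uniform noise $\Theta_s(\gamma_s^\circ)=\Lambda_s$, so Proposition 5 bounds the probability of this event. Choose $r',L,\eta,N$ as in Theorem 2, and take $\varepsilon$ small. None of these choices depends on $\nu$. ∎

### 6.3 Box Uncertainty

**Assumption 4.** $E=I$, $\mathbb W=\prod_i[-\bar w_i,\bar w_i]$, $\mathcal P=\prod_i[-l_i,l_i]$ and $\Omega=\prod_i[\omega_i^-,\omega_i^+]$.

Suppose first that every ratio $\nu l_i/\bar w_i$ is rational, where $\nu=0$ is allowed. Then the grid
$$\mathcal D=\prod_i\big(\{\omega_i^-,\omega_i^+\}+2\bar w_i\mathbb Z+\nu l_i\mathbb Z\big)$$
is locally finite. Consider the finitely many nonempty boxes $Q\subseteq\Omega$ with corners in $\mathcal D$, including degenerate ones. Call $y\in\mathcal D-\bar w$ *allowed at $Q$* if $Q\cap(y-\mathbb W)\ne\emptyset$. The updated set
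$$Q^y=\Omega\cap\big((Q\cap(y-\mathbb W))+\nu\mathcal P\big)$$
is again such a box. Define $\mathcal X_{-1}(Q)=\mathbb R^n$ and
$$\mathcal X_k(Q)=\{x:\exists u,\ h(x,u)\le r,\ Ax+Bu+y\in\mathcal X_{k-1}(Q^y)\text{ for all }y\text{ allowed at }Q\}. \tag{13}$$
For polytopic constraints these sets are polytopes. The next result shows that the discretization loses nothing.

**Theorem 3.** Let Assumption 4 hold, with all ratios $\nu l_i/\bar w_i$ rational. A deterministic controller can keep $h(x_t,u_t)\le r$ for $0\le t\le k$, for all admissible offsets and all noise sequences in $\mathbb W$, if and only if $x_0\in\mathcal X_k(\Omega)$. It can do so for all $t\ge0$ if and only if $x_0\in\bigcap_k\mathcal X_k(\Omega)$.

*Proof.* The map $Q\mapsto Q^y$ is the exact update of the feasible parameter set. Dynamic programming therefore proves the first claim when the data are restricted to $\mathcal D-\bar w$. The second claim follows for such data because the admissible inputs in (13) form nested compact sets as $k$ grows. It remains to extend a controller for grid data to all data.

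For $U\in[0,1)$, define $R_U$ coordinatewise. If $a\in[d,d')$ for consecutive grid values $d<d'$, put $R_U(a)=d'$ when $(a-d)/(d'-d)>U$, and $R_U(a)=d$ otherwise. This map is nondecreasing, fixes grid values, and commutes with shifts by $2\bar w_i$ and $\nu l_i$. Also $\int_0^1R_U(a)\,dU=a$.

Admissible offsets and their data are described by the inequalities
$$\omega^-\le\theta_t\le\omega^+,\qquad \theta_t-\nu l\le\theta_{t+1}\le\theta_t+\nu l,\qquad\theta_t\le y_t+\bar w\le\theta_t+2\bar w .$$
All of them remain true for $\theta_t^U=R_U(\theta_t)$ and $y_t^U=R_U(y_t+\bar w)-\bar w$. For each $U$, the grid controller applied to $y^U$ thus produces a feasible trajectory $(x_t^U,u_t^U)$.

Apply the causal input $u_t=\int_0^1u_t^U\,dU$. Linearity gives $x_t=\int_0^1x_t^U\,dU$, and convexity gives $h(x_t,u_t)\le r$. ∎

For a box $Q$, let $V_Q$ be its vertex set. Define
$$\psi(d)=d+(1-d)\log(1-d),\qquad\psi(1)=1 .$$
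The next theorem needs no rationality condition.

**Theorem 4.** Let Assumption 4 hold and let $f$ be uniform. Then
$$\Gamma(r)=\inf\Big\{\sum_i\frac{\bar w_i}{l_i}\psi(d_i):\ Q\subseteq\Omega\text{ is a box with sides }2\bar w_id_i,\ d_i\in[0,1],\ \rho(V_Q,V_Q)>r\Big\}. \tag{14}$$
Consequently, if $r>r_H$ and $r\ne r_S$, then either $\alpha^\star(\nu,r)=0$ for all small $\nu$, or
$$\alpha^\star(\nu,r)\ge\exp\Big(-\frac1\nu\Big[\sum_i\frac{\bar w_i}{l_i}+o(1)\Big]\Big). \tag{15}$$

*Proof.* Let $D_i(\phi)$ be the width of $\{\phi^\theta\}_{\theta\in\Lambda}$ in coordinate $i$. For every $\lambda$,
$$J_\lambda(\phi)=-\sum_i\log\Big(1-\frac{D_i(\phi)}{2\bar w_i}\Big)_+ .$$
Along a history, $D_i$ decreases at speed at most $2l_i$. This speed is attained in all coordinates at once by clipping to intervals that shrink about their midpoints. The common point then moves to zero at no cost.

Let the bounding box $Q$ of $\Lambda$ have sides $2\bar w_id_i$. Integration gives $I(\Theta,\Lambda)=\sum_i(\bar w_i/l_i)\psi(d_i)$ if all $d_i\le1$, and $I=\infty$ otherwise. In the first case, $(V_Q,V_Q)$ has the same cost.

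Now use the rounding of Theorem 3 with $\nu=0$ and $Q$ in place of $\Omega$. Since $d_i\le1$, the only grid points in $Q$ are its vertices. Rounding therefore maps $Y_N(Q)$ into $Y_N(V_Q)$, and averaging over $U$ shows $\rho(\Theta,\Lambda)\le\rho(V_Q,V_Q)$. This proves (14).

If $r<r_S$, some ambiguous $\Lambda$ has $\rho(\Lambda,\Lambda)>r$, and its bounding box qualifies in (14). Since $\psi\le1$, (12) gives (15). The case $r>r_S$ is Theorem 2(iii). ∎

Thus, for any plant and away from the level $r_S$, a risk with exponent above $\sum_i\bar w_i/l_i$ can be achieved only when zero risk can. The proof also shows that $\rho_N(V_Q,V_Q)$ is computed by (13), with $\nu=0$ and $\max(g,h)$ in place of $h$. Only the at most $3^n$ faces of $Q$ occur.

## 7 Worked Example

We take the plant and uncertainty sets of [1]:
$$A=\begin{bmatrix}1.2&1.5\\0&1.3\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad E=I,\quad\mathbb W=[-0.1,0.1]^2,\quad\Omega=[-0.5,0.5]^2 .$$
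Let the noise be uniform and $\mathcal P=[-1,1]^2$. We keep the bounds of [1] as hard constraints and add a tighter chance constraint. With $r=0$ and $0<b<1$, set
$$h=\max\{|x^{(1)}|-5,\ |x^{(2)}|-2.5,\ |u|-4\},\qquad g=|x^{(1)}|-b .$$

Let $Q\subseteq\Omega$ have center $\bar\theta$ and sides $0.2d_i$ with $d_i\in[0,1]$. Put $a_i=0.1(1+d_i)$. Under any plan,
$$\xi_2^{(1)}=\text{const}+1.2y_0^{(1)}+1.5y_0^{(2)}+y_1^{(1)} .$$
The two extreme constant data sequences force $|\xi^{(1)}_2|\ge2.2a_1+1.5a_2$ in the worst case.

For the converse, take the equilibrium for $\bar\theta$ with $x^{(1)}=0$. It has $|x^{(2)}|\le1/3$ and $|u|\le0.6$. Start there and apply $K=[-0.96,\,-2.5]$ to the deviation. Since $(A+BK)^2=0$, we obtain $|\xi^{(1)}|\le2.2a_1+1.5a_2$, $|\xi^{(2)}|\le0.97$ and $|v|\le1.86$. Hence $r_H\le-1.5$ and
$$\rho(V_Q,V_Q)=0.37+0.22d_1+0.15d_2-b .$$
Theorems 2 and 4 give the following regimes.

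| Bound on the first state | Least risk as $\nu\to0$ |
|---|---|
| $b<0.37$ | bounded away from zero |
| $0.37<b<0.74$ | $\exp(-(\Gamma+o(1))/\nu)$ |
| $b>0.74$ | exactly zero for small $\nu$ |

In the middle regime,
$$\Gamma=0.1\min\{\psi(d_1)+\psi(d_2):\ d\in[0,1]^2,\ 0.22d_1+0.15d_2=b-0.37\}.$$
The minimizer is $d_1=1-e^{-2.2s}$, $d_2=1-e^{-1.5s}$, with $s>0$ fixed by the constraint. The exponent increases continuously from $0$ to $0.2$, so the constant in (15) cannot be lowered. Remark 1 applies at $x_0=0$, because $v=K\xi$ keeps $h\le-0.2$ for all data in $\Omega+\mathbb W$.

For comparison, the terminal sets of [1] must tolerate all of $\Omega$ at each step. For any risk below $1/2$, they are empty when $b<2.7\cdot0.6+0.5=2.12$.

## 8 Conclusions

For a known linear plant with bounded log-concave noise and a slowly drifting offset, one constant offset game governs both robust and stochastic feasibility. Its value on ambiguous sets gives the robust threshold. The least cost of confusing a set on which the game is lost gives the optimal risk exponent.

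The risk estimates are logarithmic, and at a jump of $\Gamma$ they give only the two bounds in (12). We do not claim that the $\sqrt\nu$ term is sharp or that the general algorithms are efficient. Drift in $A$ and $B$, where the input affects what can be learned, is not covered.

## Appendix

### Proof of Proposition 1

Write $z=(1-c)z'$ with $z'\in\kappa\mathbb B$. Since $z'$ is interior to $\mathbb W$, so is $cw+(1-c)z'$. Log-concavity gives
$$f(cw+z)\ge f(w)^cf(z')^{1-c}\ge f(w)\Big(\frac{\min_{\kappa\mathbb B}f}{\sup f}\Big)^{1-c}.\qquad∎$$

### Proof of Proposition 2

(a) The integrand, including the indicator of the integration domain, is jointly log-concave in $(y,\phi)$. Prékopa's theorem [18] states that integrating out variables of a log-concave function preserves log-concavity. Hence $J_\lambda$ is convex. Hölder's inequality gives $J_\lambda\ge0$, and $J_\lambda(0)=-\log\int f=0$.

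(b) Let $y^\circ\in\bigcap_{\theta\in\Lambda}(E\theta+\mathbb W)$. Every $y\in cy^\circ+(1-c)\kappa\mathbb B$ satisfies $y-cE\theta\in\mathbb W_c$ for all $\theta\in\Lambda$. Since $f$ is bounded below on $\mathbb W_c$, the value $J_\lambda((c\theta)_{\theta\in\Lambda})$ is bounded uniformly in $\lambda$. By (a), the history that moves linearly to zero has finite cost.

(c) Pick $\theta\in\Theta$, and $\theta'\in\Lambda$ with $|E(\theta-\theta')|\ge d/2$. Along any history, $z=E(\phi^\theta-\phi^{\theta'})$ satisfies $|z|\ge d/4$ for $\sigma\le d/C$. With $\lambda$ concentrated at $\theta$, we have $e^{-J_\lambda}\le\mathbb P(w+z\in\mathbb W)$. This probability is continuous in $z$, vanishes for large $z$, and is less than one for $z\ne0$. Its supremum over $|z|\ge d/4$ is therefore less than one. ∎

### Proof of Proposition 3

(a) By backward induction, $X_k(S)$ is the set of states from which $k$ further steps can be won when $S$ is the set of consistent offsets. The pairs $(\xi,v)$ satisfying (7) form a compact convex set. Choosing the input of least norm gives a Borel plan, since $S_y$ is Borel in $y$.

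By induction and compactness, the sets at level $r$ are the intersections of those at all higher levels. Hence the infimum defining $\rho_N$ is attained.

(b) By Proposition 1, multiplication by $c$ maps $Y_N(\Lambda)$ into $Y_N(\Lambda')$ and $Y_N(\Theta)$ into $Y_N(\Theta')$. Run an optimal plan for $(\Theta',\Lambda')$ on the scaled data, and divide its states and inputs by $c$. The result is a plan for the original data. The states and inputs lie in a fixed sublevel set of $h$, so the division changes $g$ and $h$ by at most $C(1-c)$. ∎

### Proof of Proposition 4

Each plan satisfies $\xi_{t+1|s}=A\xi_{t|s}+Bv_{t|s}+cy_t$. At each step one plan leaves the average and one enters. The error $e_t=x_t-\hat x_t$ therefore obeys
$$e_{t+1}=(A+BK)e_t+\frac{\xi_{t+1|t-N+1}-\xi_{t+1|t+1}}{cN}.$$
All plans lie in the bounded set $\{h\le r'\}$, and the initial error has a deterministic bound. Hence $|e_t|\le C/N$ after a deterministic time. From then on, $(x_t,u_t)$ is within $C(N^{-1}+1-c)$ of $N^{-1}\sum_s(\xi_{t|s},v_{t|s})$. Convexity and Lipschitz continuity give both claims. ∎

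### Proof of Proposition 5

*Step 1: finitely many candidate paths.* For each $\gamma$, take a maximal $\eta$-separated family, in the supremum norm, of the sequences $\vartheta$ allowed in (3). Their linear interpolants at spacing $\nu$ are uniformly Lipschitz on an interval of length at most $L+1$. The size of the family is thus bounded in terms of $\eta$ and $L$, uniformly in $\nu$.

Replace each member $\vartheta$ by $\phi_j=c\vartheta_j+\gamma-c\vartheta_1$, and call the resulting family $\mathcal N_\gamma$. Its members satisfy
$$\phi_1=\gamma,\qquad \phi_j-\phi_{j+1}\in\nu\mathcal P,\qquad \phi_j\in c\Omega+\eta\mathbb B\subseteq\Omega.$$
For every $\vartheta$ in (3), some $\phi\in\mathcal N_\gamma$ has $\max_j|\phi_j-c\vartheta_j|\le2\eta$.

*Step 2: a union bound.* On the event in (11), write $\Theta=\Theta_s(\gamma_s^\circ)$ and $\Lambda=\Lambda_s$. Almost surely $\Theta\neq\emptyset$. For each $\gamma\in\Lambda$, choose a sequence that attains at least half of $\mathcal L_s(\gamma)$, and let $\phi^\gamma\in\mathcal N_\gamma$ approximate it as in Step 1.

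Let $p^\circ$ be the true density of the $M$ observations. For $\gamma\in\Theta$ we have $p^\circ\le\mathcal L_s(\gamma_s^\circ)\le\mathcal L_s(\gamma)$. Proposition 1 therefore gives
$$cy_{s-j}\in E\phi_j^\gamma+\mathbb W\quad(\gamma\in\Lambda,\ j\le M),\qquad p^\circ\le2e^{C\eta M}\prod_{j}f(cy_{s-j}-E\phi_j^\gamma)\quad(\gamma\in\Theta). \tag{16}$$

The number of configurations $(\Theta,\Lambda,(\phi^\gamma))$ is bounded in terms of $\eta$ and $L$. Fix one with $\rho(\Theta,\Lambda)>r'$. Take the $\lambda$-weighted geometric mean of the bounds on $p^\circ$ and integrate. For every $\lambda$, the probability of (16) is at most
$$2e^{C\eta M}c^{-nM}\exp\Big(-\sum_{j=1}^MJ_\lambda(\phi_j)\Big). \tag{17}$$

*Step 3: comparison with a history.* Interpolate linearly, with $\phi((j-1)\nu)=\phi_j$. Convexity and nonnegativity give $\int_0^LJ_\lambda(\phi)\le\nu\sum_jJ_\lambda(\phi_j)$.

Let $\tilde\phi(\sigma)=(1-\sigma/L)\phi(\sigma)$ on $[0,L]$, and $\tilde\phi=0$ afterwards. Then $J_\lambda(\tilde\phi)\le J_\lambda(\phi)$ on $[0,L]$. Since $\Omega\subseteq C\mathcal P$, each component of $-\dot{\tilde\phi}$ lies in $(1+C/L)\mathcal P$. Slowing time by the factor $1+C/L$ makes $\tilde\phi$ a history of $\Lambda$. Hence
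$$\Gamma(r')\le I(\Theta,\Lambda)\le(1+C/L)\,\nu\sup_\lambda\sum_jJ_\lambda(\phi_j).$$
Insert this in (17), and use $M\le3L/\nu$ and $c^{-n}\le e^{C\eta}$. ∎

### Proof of Proposition 6

Choose $N$ and $r_1$ with $r<r_1<\rho_N(\Theta,\Lambda)$. Give each $\mathbf y\in Y_N(\Lambda)$ a label $\theta(\mathbf y)\in\Lambda$ that is consistent with it, chosen in $\Theta$ whenever possible.

*Step 1: a finite certificate that survives perturbation.* We claim that there is a finite set $\mathcal Y\subset Y_N(\Lambda)$ on which no plan satisfies (6) at level $r_1$.

Regard a plan as a point of a product space, with one factor for $\xi_0$ and one for each value $v_k(y_0,\dots,y_{k-1})$. If a plan succeeds on a finite set of sequences, its unused values can be set to zero. All its coordinates then lie in a fixed closed ball, because $\{h\le r_1\}$ is bounded. The product of these balls is compact, and success on one sequence is a closed condition. If every finite set admitted a plan, some plan would therefore win at level $r_1$, a contradiction.

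For $c\in[1/2,1)$, let $Z=((1-c)\kappa\mathbb B)^N$. If $c$ is close enough to one, then the following holds.

> (∗) For every plan and every $\mathbf z\in Z$, there is $\mathbf y\in\mathcal Y$ such that, on the data $c\mathbf y+\mathbf z$, either $h>r$ at some step, or $g>r$ at some step and $\theta(\mathbf y)\in\Theta$.

Indeed, suppose that a plan and a vector $\mathbf z$ contradict (∗). On data $\mathbf y$, use the inputs that this plan assigns to $c\mathbf y+\mathbf z$. The new plan is causal, and its states differ from the old ones by at most $C_N(1-c)$. For $c$ near one it succeeds on $\mathcal Y$ at level $r_1$, which is impossible.

*Step 2: overlap of the data distributions.* In case (b), choose a history $\phi$ with $I_1:=\sup_\lambda\int J_\lambda(\phi)<I_0$. In case (a), choose a history of finite cost $I_1$ for $(\Lambda,\Lambda)$, and read $\Lambda$ for $\Theta$ in this step only.

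Let $\phi$ vanish beyond $L$, and let $M=\lceil L/\nu\rceil+1$. Let $\bar\phi_j$ be the average of $\phi$ over $[(j-1)\nu,j\nu]$. Define
$$\mathcal K=\prod_{j=1}^M\bigcap_{\theta\in\Lambda}c\,(E\bar\phi_j^\theta+\mathbb W),\qquad p_\theta(\mathbf a)=\prod_{j=1}^Mf(a_j-cE\bar\phi_j^\theta),\qquad \Phi(\lambda)=-\log\int_{\mathcal K}\prod_{\theta\in\Theta}p_\theta^{\lambda_\theta}.$$
Rescale the integration variables by $c$, and apply Proposition 1 with $z=0$ and then Jensen's inequality. This gives
$$\Phi(\lambda)\le\sum_jJ_\lambda(\bar\phi_j)+C(1-c)M\le I_1/\nu+C(1-c)M .$$
In particular $\mathcal K$ has positive volume. Since $\log f$ is bounded on $c\mathbb W$, the function $\Phi$ is smooth.

We now use the tilting argument of [15]. Let $\lambda$ maximize $\Phi$, and let $\mathbb Q$ be the product probability measure on $\mathcal K$ with density $e^{\Phi(\lambda)}\prod_\theta p_\theta^{\lambda_\theta}$. For $\theta\in\Theta$, put
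$$\Delta_\theta=\log p_\theta-\sum_{\theta'}\lambda_{\theta'}\log p_{\theta'} .$$
The derivative of $\Phi$ at $\lambda$ toward the vertex $\theta$ of the simplex equals $-\mathbb E_{\mathbb Q}\Delta_\theta$. Optimality therefore gives $\mathbb E_{\mathbb Q}\Delta_\theta\ge0$.

Each $\Delta_\theta$ is a sum of $M$ independent, uniformly bounded terms. By Chebyshev's inequality, $\min_\theta\Delta_\theta\ge-C'\sqrt M$ with $\mathbb Q$-probability at least $1/2$. Here $C'$ depends on $c$ and $\Theta$, but not on $\nu$. Consequently
$$\int_{\mathcal K}\min_{\theta\in\Theta}p_\theta\ \ge\ \tfrac12\exp\big(-I_1/\nu-C(1-c)M-C'\sqrt M\big). \tag{18}$$

*Step 3: test cycles.* In a *cycle with label* $\theta\in\Lambda$, the offset runs through $c\bar\phi_M^\theta=0,\dots,c\bar\phi_1^\theta$. It then stays at $c\theta$ for $N$ steps and returns linearly to zero. Cycles are admissible and can be concatenated. They can be given a common length that is $O(1/\nu)$ as $\nu\to0$.

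Take a controller that meets (H), and a cycle that starts at or after its start-up time. Let $\mathcal H$ denote the seed and the data before the cycle. Let $\mathbf a$ denote the first $M$ observations of the cycle, in reverse order. Given $(\mathcal H,\mathbf a)$, the controller acts as a plan during the next $N$ steps.

Fix $\mathbf y\in\mathcal Y$, $\mathbf a\in\mathcal K$ and $\mathbf z\in Z$. Under the label $\theta(\mathbf y)$, the observations $(\mathbf a,c\mathbf y+\mathbf z)$ have density at least
$$p_{\theta(\mathbf y)}(\mathbf a)\,\big(\min_{\mathbb W_c}f\big)^N>0 .$$
Since (H) holds almost surely and $\mathcal Y$ is finite, the first alternative in (∗) is excluded for almost every $(\mathcal H,\mathbf a,\mathbf z)$. If $\Theta=\emptyset$, there is no second alternative. As $\mathcal K\times Z$ has positive volume, this is a contradiction, and (a) follows.

If $\Theta\ne\emptyset$, then for almost every $(\mathcal H,\mathbf a,\mathbf z)$ we have $g>r$ on some $c\mathbf y+\mathbf z$ with label in $\Theta$. Integrating over $\mathcal K\times Z$ gives
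$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\mathbb P_\theta\big(g>r\text{ at one of the }N+1\text{ tested times}\mid\mathcal H\big)\ \ge\ \pi_\nu:=\beta\int_{\mathcal K}\min_{\theta\in\Theta}p_\theta ,$$
where $\beta=\operatorname{vol}(Z)(\min_{\mathbb W_c}f)^N/(|\mathcal Y||\Theta|)$ does not depend on $\nu$. Thus $\alpha^\star\ge\pi_\nu/(N+1)$.

Next, hold the offset at zero until $t_0$, and then concatenate cycles with independent uniform labels in $\Theta$. The mean number of cycles up to the first violation is at most $1/\pi_\nu$. Some deterministic label sequence therefore has $\mathbb E\tau=O(1/(\nu\pi_\nu))$. Choose $c$ so close to one that $I_1+C(1-c)L<I_0$. Then (18) proves (b).

For (c), hold the offset at $c\theta$ at all times. The same use of (∗), without the observations $\mathbf a$, gives $\alpha^\star\ge\beta/(N+1)$ for every $\nu$. ∎
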